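# Nested Conformal Prediction Intervals: the Exact Trade-off between Length and Miscoverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformity score produces prediction intervals that are nested across coverage levels, but the shortest intervals of a multimodal distribution need not be nested. This paper determines exactly what nesting costs. We characterize the pairs $(\rho,\sigma)$ for which every distribution has a nested family that, at each level $1-\alpha>1/2$, is at most $\rho$ times as long as the shortest interval and has miscoverage at most $\sigma\alpha$. The boundary of this region is a staircase with one step for every rational number in $(0,1)$. It runs from $(2,1)$ to $(1,2)$, and its corners include $(\phi,\sqrt2)$ and $(\sqrt2,\phi)$, where $\phi$ is the golden ratio. A conformity score computed from conditional histograms achieves each attainable pair at all levels at once, up to estimation error and without shape assumptions.

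## 1 Introduction

### 1.1 Problem statement and motivation

Let $P$ be a distribution on $\mathbb R$, to be thought of as the law of a response $Y$ given features $X=x$. All intervals in this paper are closed. The *oracle length* at level $1-\alpha$ is
$$L_P(\alpha)=\min\{|I| : I \text{ an interval},\ P(I)\ge 1-\alpha\}.$$

Conformal histogram regression (CHR), due to Sesia and Romano [1], aims at this length. Calibration requires a nested family of intervals [2], so CHR computes the shortest interval at one starting level and reaches the other levels greedily. Its optimality theorem assumes unimodality, under which the shortest intervals are already nested. We ask what the best nested family can achieve without that assumption. The question matters whenever several levels are reported together, or one score must serve users who choose different values of $\alpha$.

Call $(\rho,\sigma)\in[1,\infty)^2$ **attainable** if every $P$ admits intervals $C_\alpha$, $0<\alpha<1/2$, which grow as $\alpha$ decreases and satisfy
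$$|C_\alpha|\le \rho\,L_P(\alpha),\qquad P(\mathbb R\setminus C_\alpha)\le\sigma\alpha. \tag{1}$$

Two attainable pairs are easy to find. An interval of mass above $1/2$ contains the median, so intervals centered at the median attain $(2,1)$. An interval with miscoverage at most $\alpha$ contains an equal-tailed interval with miscoverage at most $2\alpha$, so equal-tailed intervals attain $(1,2)$. The problem is to decide whether these can be improved, and what lies between them.

### 1.2 Preview of the trade-off

For $t\in(0,1)$, let $\beta(t)$ be the unique root $r\in(1,2)$ of
$$\sum_{i\ge1} r^{\,1-\lceil i/t\rceil}=1. \tag{2}$$
The function $\beta$ is strictly increasing and right-continuous, and it jumps at every rational. We prove that $(\rho,\sigma)$ is attainable if and only if
$$\rho\ge\beta(t)\quad\text{or}\quad\sigma\ge\beta(1-t),\qquad\text{for every rational } t\in(0,1). \tag{3}$$

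Thus, for each rational $s$, the least attainable $\rho$ equals $\beta(1-s)$ throughout the range $\beta(s-)\le\sigma<\beta(s)$. Table 1 lists some of these steps.

| $s$ | Miscoverage factor $\sigma$ | Least length factor $\rho$ |
|---|---|---|
| | $1$ | $2$ |
| $1/4$ | $[2^{1/4},\,1.221)$ | $1.928$ |
| $1/3$ | $[2^{1/3},\,1.325)$ | $1.839$ |
| $1/2$ | $[\sqrt2,\,\phi)$ | $\phi\approx1.618$ |
| $2/3$ | $[1.696,\,1.839)$ | $1.325$ |
| $3/4$ | $[1.854,\,1.928)$ | $1.221$ |
| | $[2,\infty)$ | $1$ |

*Table 1: Some steps of the staircase, with decimals rounded.*

The staircase arises because two crossing intervals can be reconciled in two ways. Their union at worst adds their lengths, and their intersection at worst adds their miscoverages. An obstruction to nesting turns out to be a cycle of failed repairs of these two kinds, and $t$ is the proportion of unions in that cycle.

### 1.3 Related work

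The equivalence between scores and nested families is developed by Gupta, Kuchibhotla and Ramdas [2], and our score has the same form as that of [1]. Gao, Shan, Srinivas and Vijayaraghavan [3] prove near-optimal size without shape assumptions, even for unions of intervals. Their guarantee concerns one prescribed level, around which the nested family is built.

In ordinal classification, Zhang et al. [4] show that shortest intervals are nested under a monotonicity condition. Zhang, Wang, Shi and Yan [5] drop that condition and restore nesting by taking running unions. Their length guarantee applies to the sets before this operation.

Gollapudi, Kollias, Munagala and Vijayaraghavan [6] obtain nested subgraphs with guarantees on both size and miscoverage by rounding a linear program. Threshold rounding of this kind yields pairs with $1/\rho+1/\sigma=1$, such as $(2,2)$. Nested approximate solutions are also studied in incremental optimization [7]. To our knowledge, the attainable region for intervals has not been determined before.

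Series such as (2) are familiar from the study of contracted rotations $x\mapsto \lambda x+\delta \bmod 1$; see [8, 9] and the work of Bugeaud and Conze discussed there. Lemma 1 and the periodic orbit in Section S1.3 are versions of facts from that theory, and we include their short proofs. The main new step is Proposition 2, which shows that these orbits are the only obstructions to nesting.

## 2 Methods

### 2.1 Representing intervals on a grid

Fix a median $\nu$ of $P$, and identify the interval $[\nu-a,\nu+b]$ with the point $z=(a,b)$. Its length and miscoverage are
$$\ell(z)=a+b,\qquad m(z)=A(a)+B(b),$$
where $A(a)=P(Y<\nu-a)$ and $B(b)=P(Y>\nu+b)$. Inclusion becomes the coordinatewise order. Union and intersection become the coordinatewise maximum $\vee$ and minimum $\wedge$.

Abstractly, a **grid** is a product $G$ of two nonempty finite subsets of $[0,\infty)$, together with strictly decreasing nonnegative functions $A$ and $B$ on them. We call $a(z)$ the *column* of $z$ and $b(z)$ its *row*. The least and greatest points are $\bot$ and $\top$.

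Any finite set of candidate endpoints gives a grid. Among endpoints on one side with the same tail mass, keep only the one closest to $\nu$. This can only shorten intervals, and it preserves their miscoverage.

### 2.2 Constructing a nested sequence

Fix $(\rho,\sigma)$. For $u\le v$ in $G$, a **witness** against the step $u\to v$ is a point $z\in G$ with
$$\rho\,\ell(z)<\ell(v),\qquad \sigma\,m(z)<m(u).$$
Relative to $z$, the interval $u$ misses too much and $v$ is too long. A step with no witness is **good**. A **good chain** is a sequence of good steps leading from $\bot$ to $\top$.

**Proposition 1.** *Given a good chain and $z\in G$, the last member $u$ of the chain with $\ell(u)\le\rho\ell(z)$ satisfies $m(u)\le\sigma m(z)$.*

*Proof.* Such a member exists because $\bot$ qualifies. If $u=\top$, the claim is clear. Otherwise, its failure would make $z$ a witness against the next step. ∎

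**Proposition 2.** *If (3) holds, every grid has a good chain.*

The proof is in Section S1.1. Any step contained in a good step is good, so a good chain can be found by graph search over adjacent grid points. After sorting the points by length and recording the running minimum of $m$, each step can be tested by binary search. The total cost is $O(|G|\log|G|)$.

### 2.3 Computing scores and calibrating

Suppose $Y$ lies in a bounded interval $\mathcal Y$, divided into $J$ bins of width $\Delta$. A model fitted on separate training data supplies a distribution $\hat P_x$ whose density is constant on each bin. We condition on the training data throughout and resolve ties by fixed rules.

**Algorithm 1.** *Input:* calibration data $(X_i,Y_i)_{i=1}^n$, a pair $(\rho,\sigma)\in[1,2]^2$ satisfying (3), and a resolution $T$.

1. For a given $x$, form the grid of $\hat P_x$, using a median and the bin edges as endpoints.
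2. Find a good chain. Interpolate its endpoints linearly to obtain a continuously growing family of intervals.
3. For $0\le k<T$, let $S_k(x)$ be the first member of the family with $\hat P_x$-mass $k/T$. Set $S_T(x)=\mathcal Y$.
4. Compute the scores $E_i=\min\{k: Y_i\in S_k(X_i)\}$.
5. Let $\hat k_\alpha$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest score, or $T$ if this rank exceeds $n$.

*Output:* $\hat C_\alpha(x)=S_{\hat k_\alpha}(x)$, for every $\alpha\in(0,1)$.

The score does not depend on $\alpha$. Finding the chain takes $O(J^2\log J)$ operations for each $x$.

**Theorem 1 (Marginal coverage).** *The intervals $\hat C_\alpha(x)$ are nested in $\alpha$. If the calibration points and the test point are exchangeable, then $\mathbb P[Y_{n+1}\in\hat C_\alpha(X_{n+1})]\ge1-\alpha$ for every $\alpha$.*

This is the usual split-conformal guarantee [2], since coverage is the event $E_{n+1}\le\hat k_\alpha$.

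## 3 Optimality analysis

**Theorem 2 (Exact trade-off).** *Let $\rho,\sigma\ge1$.*

*(i) If (3) holds, then $(\rho,\sigma)$ is attainable.*

*(ii) Suppose (3) fails at $t=p/q$, in lowest terms, and let $0<\bar\alpha\le1/8$. Then there are a distribution with a smooth positive density on $[-2,2]$ and $q$ values of $\alpha$ in $[\bar\alpha,2\bar\alpha]$ such that no nested family satisfies (1) at all these values.*

The entire staircase is therefore already present among coverage levels between 90% and 95%. In particular, neither of the two elementary pairs in Section 1.1 can be improved.

We now pass from a known distribution to a fitted model. Let $P_x$ be the law of $Y$ given $X=x$. Let $F(\cdot\mid x)$ and $\hat F(\cdot\mid x)$ be the distribution functions of $P_x$ and $\hat P_x$. We make two assumptions.

1. The calibration points and the test point are i.i.d.
2. For some $\eta\ge0$, $\ \mathbb P\big[\sup_y|\hat F(y\mid X)-F(y\mid X)|>\eta\big]\le\eta$.

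**Theorem 3 (Conditional coverage and length at all levels).** *Let $\epsilon=7\eta+\sqrt{(\log n)/n}+2/n+1/T$. With probability at least $1-\eta-2n^{-2}$ over the calibration data and $X=X_{n+1}$, the output of Algorithm 1 satisfies*
$$P_X\big(\hat C_\alpha(X)\big)\ge1-\alpha-\epsilon,\qquad |\hat C_\alpha(X)|\le\rho\,L_{P_X}\!\Big(\frac{\alpha-\epsilon}{\sigma}\Big)+2\rho\Delta, \tag{4}$$
*simultaneously for all $\alpha\in(\epsilon,1/2)$.*

The conditional laws need not be unimodal or have densities.

No procedure with nested outputs can improve these constants. If $(\rho,\sigma)$ violates (3), then so does a pair that is slightly larger in both coordinates. Apply Theorem 2(ii) to the larger pair, obtaining a distribution and miscoverage values $\gamma_j$. If $\epsilon$ and $\Delta$ are small enough, nested intervals satisfying (4) at every $\alpha=\sigma\gamma_j+\epsilon$ would contradict that theorem.

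## 4 Examples

### 4.1 The golden step

Put mass $0.05$ at $-1/\phi$, mass $0.05\phi$ at $1$, and the rest at $0$. The shortest interval at $\alpha=0.05\phi$ is $[-1/\phi,0]$. The shortest at $\alpha=0.05$ is $[0,1]$. There are four natural ways to nest them.

- Replacing the second by the union multiplies its length by $\phi$.
- Using the second at both levels multiplies the first length by $\phi$.
- Replacing the first by the intersection multiplies its miscoverage by $\phi$.
- Using the first at both levels multiplies the second miscoverage by $\phi$.

This is the obstruction with $t=1/2$.

### 4.2 The greedy recursion

Give bin $0$ mass $0.8$, bin $-2$ mass $0.15$, and each of bins $1,\dots,N$ mass $0.05/N$. Run the non-randomized recursion of [1] with $T=20N$, starting at level $0.8$.

Adding one bin on the right is cheaper than adding two on the left, so the recursion first takes all $N$ bins on the right. Its 90% interval has $N+3$ bins, although three bins already hold 95% of the mass. Away from its starting level, the greedy recursion can thus lose an unbounded factor in length.

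## 5 Conclusions

Condition (3) describes the worst-case cost of serving all coverage levels above one half with a single interval-valued score, and Algorithm 1 achieves it. Median-centered and equal-tailed intervals are the two extremes of this trade-off.

The result has three limitations. The benchmark is the shortest *conditional* interval, as in [1]; the shortest band with only marginal coverage is a different benchmark. The lower bound concerns realized intervals, so it does not apply to guarantees averaged over auxiliary randomization. Finally, the analysis is worst-case, and we have not tested the algorithm on data. For a particular histogram, the same graph search can be run with smaller factors and may succeed.

## References

[1] M. Sesia and Y. Romano. Conformal prediction using conditional histograms. *NeurIPS*, 2021. arXiv:2105.08747.

[2] C. Gupta, A. K. Kuchibhotla and A. Ramdas. Nested conformal prediction and quantile out-of-bag ensemble methods. *Pattern Recognition*, 127, 2022.

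[3] C. Gao, L. Shan, V. Srinivas and A. Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658, 2025.

[4] Z. Zhang et al. Provably minimum-length conformal prediction sets for ordinal classification. arXiv:2511.16845, 2025.

[5] Z. Zhang, Z. Wang, Y. Shi and Y. Yan. Beyond unimodality: length-minimizing ordinal conformal prediction sets with controlled fragmentation. arXiv:2612.20524, 2026.

[6] S. Gollapudi, K. Kollias, K. Munagala and A. Vijayaraghavan. Compact conformal subgraphs. arXiv:2602.07530, 2026.

[7] G. Lin, C. Nagarajan, R. Rajaraman and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39, 2010.

[8] M. Laurent and A. Nogueira. Rotation number of interval contracted rotations. arXiv:1704.05130, 2017.

[9] S. Janson and A. Öberg. A piecewise contractive dynamical system and election methods. arXiv:1709.06398, 2017.

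[10] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

[11] A. Dvoretzky and T. Motzkin. A problem of arrangements. *Duke Mathematical Journal*, 14, 1947.

---

# Supplementary Material

## S1 Theoretical analysis

### S1.1 Existence of good chains

The lemmas stated here are proved in Section S1.2.

Define two order-preserving maps of the plane, corresponding to repair by union and by intersection:
$$U(\lambda,\mu)=\Big(\frac\lambda\rho+1,\ \frac\mu\sigma\Big),\qquad D(\lambda,\mu)=\Big(\frac\lambda\rho,\ \frac\mu\sigma+1\Big).$$
For $Q,Q'\in[1,\infty)^2$, write $Q\succ Q'$ if some nonempty sequence of these maps takes $Q$, without leaving $[1,\infty)^2$, to a point strictly larger than $Q'$ in both coordinates. This relation is transitive. It is preserved by raising $Q$ or lowering $Q'$ within the quadrant.

**Lemma 1.** *If (3) holds, there is no $Q$ with $Q\succ Q$.*

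**Proof of Proposition 2.** We show that a smallest counterexample would produce a cycle of $\succ$.

**(i) Reductions.** Taking $t=1/2$ in (3) gives $\max(\rho,\sigma)\ge\phi$.

The problem is symmetric in $\rho$ and $\sigma$. To see this, use the values of $A$ and $B$ as columns and rows, and their inverse functions as tail functions. This reverses the order and exchanges $\ell$ with $m$. It turns good chains for $(\rho,\sigma)$ into good chains for $(\sigma,\rho)$, and conversely.

Increasing $\rho$ preserves good chains, and (3) always holds at $\rho=2$. We may therefore assume $\phi\le\rho\le2$. Set $\kappa=\rho-1$ and $\delta=2-\rho$. Then
$$\kappa+\delta=1,\qquad 1-\kappa^2=\rho\delta,\qquad \delta<\tfrac12\le\tfrac1\rho\le\kappa.$$

Suppose $G$ is a grid with no good chain and with as few points as possible. Lemmas 2–7 refer to this grid. Let $R$ be the set of points reachable from $\bot$ by good steps, so that $\bot\in R$ and $\top\notin R$.

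A point is **efficient** if no other point improves one of $\ell,m$ without worsening the other. Every point can be replaced by an efficient one with no larger $\ell$ or $m$. In particular, witnesses may be taken efficient.

Write $\|z\|=\max\{a(z),b(z)\}$. For $w\in\mathbb R^2$ with $w\ge\bot$, let $\lfloor w\rfloor$ be the greatest grid point that is at most $w$. The length $\ell$ is defined on all of $\mathbb R^2$. The minimality of $G$ is used only through the next lemma.

**Lemma 2.**

*(a) If $w\in G\setminus R$ and $w\ne\top$, some $z\in G$ satisfies $\rho\ell(z)<\ell(w)$ and $\sigma m(z\vee w)<m(w)$.*

*(b) If $w\in\mathbb R^2$ and $\lfloor w\rfloor\in R\setminus\{\bot\}$, some efficient $z$ satisfies $\sigma m(z)<m(\lfloor w\rfloor)$ and $\rho\ell(z\wedge w)<\ell(w)$.*

**(ii) Choice of scale.** Consider the boxes
$$V=[0,\kappa]\times[0,1],\qquad H=[0,1]\times[0,\kappa].$$
Every $z\in G$ lies in at least one of the dilates $\ell(z)V$ and $\ell(z)H$. Call $z$ **matched** if each of these dilates that contains $z$ also contains a point $u\in R$ with $m(u)\le m(z)$.

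The point $\bot$ is matched. The point $\top$ is efficient and unmatched, because it is the unique minimizer of $m$. Let $z^*$ be a shortest unmatched efficient point. Then $\ell(z^*)>\ell(\bot)\ge0$. After rescaling lengths and possibly exchanging columns with rows, we have
$$\ell(z^*)=1,\qquad z^*\in V,\qquad m(u)>m(z^*)\ \text{ for all } u\in R\cap V. \tag{S1}$$

We use three more terms.

- A grid point is **short** if $\ell(z)<1$. Let $m^*$ be the least value of $m$ on short points.
- A grid point is **light** if $m(z)<m^*$.
- A row or column is **low** if it is less than $\delta$.

A light point is not short. An efficient point that is not short is light. In particular, $z^*$ is light and $m^*>0$. Every short efficient point $z$ is matched, so
$$\text{some } u\in R \text{ has } \|u\|\le\ell(z) \text{ and } m(u)\le m(z). \tag{S2}$$

**Lemma 3.**

*(a) For each $u\in R\cap V$, some short $z$ satisfies $\rho\ell(z)<1+\|u\|$ and $\sigma m(z)<m(u)$. In particular, $m(u)>m^*$.*

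*(b) A low row exists.*

*(c) The point $h=\lfloor(1,\kappa)\rfloor$ lies in $R$, with $m(h)\le m^*$ and $a(h)>\kappa$.*

*(d) A low column exists, and the largest one, $\underline a$, satisfies $\sigma A(\underline a)<m^*$.*

Let $\underline b$ be the largest low row, and set $\Gamma=B(\underline b)$. Every point in a low row has $m\ge\Gamma$. For $g>0$, define
$$Q_g(z)=\big(1+\ell(z),\ m(z)/g\big).$$

**Lemma 4.** *Let $v\in V$ be light, let $a\le a(v)$ be a low column, and let $0<g\le m^*$. Then $\big(\ell(v),\,(A(a)+\Gamma)/g\big)\succ Q_g(z)$ for some short $z$.*

**Lemma 5.** $\ \Gamma\le m^*\le\sigma\Gamma$.

In particular, $\Gamma>0$. From now on, write $Q(z)=Q_\Gamma(z)$, and define the truncated length
$$\ell^\flat(z)=a(z)+\min\{b(z),1\}.$$

**Lemma 6.** *Let $z$ be efficient, and let $\lambda\ge1$ and $\mu\ge\Gamma$ satisfy $\rho\ell^\flat(z)<\lambda$ and $\sigma m(z)<\mu$. Suppose one of the following holds:*

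*(a) $z$ is short;*

*(b) $a(z)<\delta$;*

*(c) $a(z)\le\kappa$ and $\mu\ge m^*$.*

*Then $(\lambda,\mu/\Gamma)\succ Q(z')$ for some short $z'$.*

**Lemma 7.** *Let $u\in R$ have $a(u)>\kappa$ and $b(u)\le1$. Let $u'$ be the highest point of $R$ in the same column with $b(u')\le1$. Let $e$ be the smallest row in $(b(u'),1]$, or $e=1$ if there is none. Then some efficient $z$ satisfies*
$$\sigma m(z)<m(u'),\qquad\rho\ell^\flat(z)<a(u)+e,$$
*and either $b(z)\ge e$ or $b(z)$ is low.*

**(iii) Closing a cycle.** We claim that for every short $z_0$ there is a short $z'$ with $Q(z_0)\succ Q(z')$. The set of short points is finite and nonempty. The claim therefore gives a cycle, which contradicts Lemma 1 and completes the proof.

We may take $z_0$ efficient. Put $\lambda=1+\ell(z_0)<2$ and $\mu=m(z_0)\ge m^*$, and take $u$ from (S2). If $u\in V$, Lemma 3(a) and one application of $U$ prove the claim.

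Otherwise $\kappa<a(u)\le\ell(z_0)$. Lemma 7 gives $u'$, a value $e_1$, and an efficient point $z_1$ with
$$\sigma m(z_1)<m(u')\le\mu,\qquad \rho\ell^\flat(z_1)<a(u)+e_1\le\lambda.$$
If $z_1$ is short, Lemma 6(a) applies. If $b(z_1)\ge e_1$, then $a(z_1)<a(u)/\rho\le\kappa$, and Lemma 6(c) applies.

In the remaining case, $z_1$ is light and lies in a low row. Hence
$$\Gamma\le m(z_1)<m^*,\qquad 1\le\ell(z_1)<\frac{1+e_1}{\rho}\le\frac2\rho. \tag{S3}$$
It follows that $e_1>\kappa$. Also, one application of $U$ gives $Q(z_0)\succ Q(z_1)$.

Consider the step from $h$ to $u_2=h\vee z_1$. The point $u_2$ is in the same row as $h$, and $a(u_2)\le\ell(z_1)$. Therefore
$$\ell(u_2)\le\ell(z_1)+\kappa\le\rho\ell(z_1)<\lambda.$$

*Suppose this step has an efficient witness $z$.* Then $\ell(z)<\lambda/\rho<2/\rho$, and $\sigma m(z)<m(h)\le m^*\le\sigma\Gamma$. So the row of $z$ is not low, and $a(z)<2/\rho-\delta\le1$. Since $m(z)<m(h)$, we have $z\not\le h$, which forces $b(z)>\kappa$. Thus $a(z)<2/\rho-\kappa\le\kappa$, and Lemma 6(c) proves the claim.

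*Suppose instead that the step is good.* Then $u_2\in R$. Apply Lemma 7 to $u_2$, obtaining a value $e_2$ and an efficient point $z_2$. We have $e_2\ge\kappa$, because $b(u_2)$ is the largest row not exceeding $\kappa$.

Since $\sigma m(z_2)<m(z_1)<\sigma\Gamma$, the row of $z_2$ is not low. Hence $c=\min\{b(z_2),1\}$ is at least $e_2$, and $\rho\ell^\flat(z_2)<\ell(z_1)+c$. Equivalently,
$$\rho\,a(z_2)<\ell(z_1)-\kappa c. \tag{S4}$$
The right side is below $2\kappa-\kappa^2\le\rho\kappa$, so $a(z_2)<\kappa<a(u')$. On the other hand, $m(z_2)<m(z_1)<m(u')$, so $z_2\not\le u'$. Therefore $b(z_2)>b(u')$, and so $c\ge e_1$.

Now use (S3), (S4), $e_1>\kappa$ and $1/\rho\le\kappa$ to obtain
$$\rho\,a(z_2)<\frac{1+e_1}{\rho}-\kappa e_1\le\frac{1+\kappa}{\rho}-\kappa^2=\rho\delta.$$
Lemma 6(b) applies to $z_2$, with $1+\ell(z_1)$ and $m(z_1)$ in place of $\lambda$ and $\mu$. It gives $Q(z_1)\succ Q(z')$ for some short $z'$. The claim follows by transitivity. ∎

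### S1.2 Proofs of technical lemmas

**Proof of Lemma 1.** Suppose a word of $q$ maps shows that $Q\succ Q$. It contains both letters, since $U$ cannot raise the second coordinate and $D$ cannot raise the first. Let $t\in(0,1)$ be the proportion of letters $U$. We show that $\rho<\beta(t)$. By symmetry, $\sigma<\beta(1-t)$ as well, contradicting (3).

The case $\rho=1$ is trivial. If $\rho>1$, the word acts on the first coordinate as an increasing affine contraction that raises the starting value. Its fixed point therefore exceeds that value. Repeating the word periodically from the fixed point gives a periodic orbit $(\bar\lambda_k)_{k\in\mathbb Z}$. Over one period this orbit strictly exceeds the original trajectory, so $\bar\lambda_k>1$ for all $k$.

Reading the periodic word backward from time $k$, let $j_1<j_2<\cdots$ be the positions of the letters $U$. Unrolling the recursion gives
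$$\bar\lambda_k=\sum_{i\ge1}\rho^{1-j_i}.$$

Let $N_k$ count the letters $U$ up to time $k$, extended to $k\in\mathbb Z$ by $N_{k+q}=N_k+tq$. As in the cycle lemma [11], choose $k$ to minimize the periodic function $N_k-tk$. For every $j$, the last $j$ letters then contain at most $tj$ letters $U$. Thus $j_i\ge\lceil i/t\rceil$, and
$$1<\bar\lambda_k\le\sum_{i\ge1}\rho^{1-\lceil i/t\rceil}.$$
By (2), $\rho<\beta(t)$. ∎

**Proof of Lemma 2.** (a) Suppose there is no such $z$. Restrict to the points at most $w$, and subtract $A(a(w))$ and $B(b(w))$ from the tail functions. This gives a smaller grid with miscoverage $m'=m-m(w)$. It has a good chain, leading from $\bot$ to $w$.

Suppose a step $u\to v$ of that chain had a witness $z$ in $G$. Then $\rho\ell(z)<\ell(w)$, so by assumption $\sigma m(z\vee w)\ge m(w)$. Since $m(z\wedge w)+m(z\vee w)=m(z)+m(w)$, we get
$$\sigma m'(z\wedge w)=\sigma m(z)-\sigma m(z\vee w)<m(u)-m(w)=m'(u).$$
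As $\ell(z\wedge w)\le\ell(z)$, the point $z\wedge w$ would be a witness in the smaller grid. Hence all the steps are good in $G$, and $w\in R$, a contradiction.

(b) Suppose there is no such $z$. Restrict to the points at least $\lfloor w\rfloor$. Relabel the columns as $(a-a(w))_+$ and the rows as $(b-b(w))_+$. These labels remain distinct, so we obtain a smaller grid, with length function $\ell'$. It has a good chain, leading from $\lfloor w\rfloor$ to $\top$.

Suppose a step $u\to v$ of that chain had an efficient witness $z$ in $G$. Then $\sigma m(z)<m(\lfloor w\rfloor)$, so by assumption $\rho\ell(z\wedge w)\ge\ell(w)$. Therefore
$$\rho\ell'(z\vee\lfloor w\rfloor)=\rho\ell(z)-\rho\ell(z\wedge w)<\ell(v)-\ell(w)\le\ell'(v).$$
As $m(z\vee\lfloor w\rfloor)\le m(z)$, the point $z\vee\lfloor w\rfloor$ would be a witness in the smaller grid. Hence all the steps are good in $G$, and $\top\in R$, a contradiction. ∎

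**Proof of Lemma 3.** (a) The point $u\vee z^*$ lies in $V$, and by (S1) it is not in $R$. So the step $u\to u\vee z^*$ has a witness. Since $\ell(u\vee z^*)\le\min\{\rho,\,1+\|u\|\}$, this witness has the required properties.

(b) Let $z_*$ be a short efficient point with $m(z_*)=m^*$. It is matched. If it lay in $\ell(z_*)V$, some $u\in R\cap V$ would have $m(u)\le m^*$, contradicting (a). Hence $a(z_*)>\kappa\ell(z_*)$, and so $b(z_*)<\delta\ell(z_*)\le\delta$.

(c) It follows that $z_*\in\ell(z_*)H$. So some $u\in R\cap H$ has $m(u)\le m^*$. A witness against $u\to h$ would be both short and light, which is impossible. Thus $h\in R$ and $m(h)\le m^*$. By (a), $h\notin V$, which means $a(h)>\kappa$.

(d) We have $h\ne\bot$, because $\bot\in V$. Lemma 2(b) with $w=(1,\kappa)$ gives a point $z$ with $\sigma m(z)<m(h)$ and
$$\min\{a(z),1\}+\min\{b(z),\kappa\}<1.$$
Thus $a(z)<1$, and $z\not\le h$ forces $b(z)>\kappa$. Then $a(z)<\delta$, and $\sigma A(\underline a)\le\sigma m(z)<m^*$. ∎

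**Proof of Lemma 4.** Since $v$ is light, $\ell(v)\ge1$, and so $b(v)\ge1-\kappa=\delta$. Also, $v\notin R$ by Lemma 3(a). The point $w_0=(a,\underline b)$ satisfies
$$w_0\le v,\qquad \ell(w_0)<2\delta<1,\qquad m(w_0)=A(a)+\Gamma.$$

If $w_0\in R$, the step $w_0\to v$ has a witness $z$. It is short because $\ell(v)\le\rho$, and one application of $U$ proves the lemma.

Suppose $w_0\notin R$. Put $\xi=1/\rho+1/\rho^2$. Each of the two inequalities
$$\frac{\delta(3\rho+2)}{\rho^2}\le\xi\le1 \tag{S5}$$
is equivalent to $\rho^2\ge\rho+1$, so both hold. We will find a point $z$ with
$$\ell(z)<\xi,\qquad \sigma^2m(z)<m(w_0). \tag{S6}$$
Such a point is short. Two applications of $U$ take $(\ell(v),m(w_0)/g)$ to a point whose first coordinate is at least $1+\xi$ and whose second exceeds $m(z)/g\ge1$. So (S6) suffices.

Note that $\ell(w\vee z)\le\|w\|+\ell(z)$ whenever $z\not\le w$. Lemma 2(a) gives a point $w_1=w_0\vee z_1$ with $\ell(z_1)<2\delta/\rho$ and $\sigma m(w_1)<m(w_0)$. Hence
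$$\|w_1\|<\frac{2\delta}\rho<\frac1\rho\le\kappa,\qquad \ell(w_1)<\delta+\frac{2\delta}\rho.$$
In particular $w_1\in V$.

If $w_1\in R$, Lemma 3(a) gives (S6).

If $w_1\notin R$, first observe that $\delta+2\delta/\rho\le\delta(3\rho+2)/\rho^2$, since $\rho\le2$. By (S5), $w_1$ is short, so $w_1\ne\top$. Lemma 2(a) then gives $z=w_1\vee z_2$ with $\sigma m(z)<m(w_1)$ and
$$\ell(z)<\frac{2\delta}\rho+\frac1\rho\Big(\delta+\frac{2\delta}\rho\Big)=\frac{\delta(3\rho+2)}{\rho^2}\le\xi.$$
This is (S6). ∎

**Proof of Lemma 5.** The point $z_*$ in the proof of Lemma 3 lies in a low row, so $\Gamma\le m^*$.

Suppose $\sigma\Gamma<m^*$. Take $g=m^*$ and $Q_0=(1,\,1+1/\sigma)$. The column $a=\min\{a(z^*),\underline a\}$ has $A(a)<m^*$, by Lemma 3(d) and the lightness of $z^*$. Lemma 4 with $v=z^*$ therefore gives $Q_0\succ Q_g(z)$ for some short $z$. Among all such $z$, choose an efficient one with the least $m(z)$.

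If $\ell(z)\le\kappa$, the point $u$ in (S2) lies in $V$. Lemma 3(a) then gives a short $z'$ with $m(z')<m(z)$ and $Q_g(z)\succ Q_g(z')$. This contradicts the choice of $z$.

Hence $\ell(z)>\kappa$, and $Q_0\succ(\rho,1)$. Since $D(\rho,1)=Q_0$, appending $D$ gives $Q_0\succ Q_0$, contradicting Lemma 1. ∎

**Proof of Lemma 6.** If $z$ is short, then $\ell^\flat(z)=\ell(z)$. Apply $U$ once and take $z'=z$.

Otherwise $z$ is light and $a(z)\le\kappa$. Define
$$v=\begin{cases}z,& b(z)\le1,\\ \big(a(z),b(z^*)\big)\vee z^*,& b(z)>1.\end{cases}$$
In both cases $v$ is light, $v\in V$, $a(v)\ge a(z)$, and $\ell(v)\le\ell^\flat(z)$.

Let $a=\min\{a(z),\underline a\}$. If $a=a(z)$, then $\sigma A(a)\le\sigma m(z)<\mu$. Otherwise we are in case (c), and $\sigma A(a)<m^*\le\mu$ by Lemma 3(d). Thus
$$D(\lambda,\mu/\Gamma)\ge\big(\ell(v),\,(A(a)+\Gamma)/\Gamma\big).$$
Lemma 4 with $g=\Gamma$ completes the proof. ∎

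**Proof of Lemma 7.** We will use the following consequence of $a(u)>\kappa$:
$$\rho\,(a(u)+b)<a(u)+1\quad\Longrightarrow\quad \rho b<1-\kappa^2=\rho\delta. \tag{S7}$$

First suppose there is a row in $(b(u'),1]$. Then $(a(u),e)\notin R$, so the step from $u'$ to that point has an efficient witness $z$. It satisfies both stated inequalities. If $b(z)<e$, then $b(z)\le b(u')$, and $z\not\le u'$ forces $a(z)>a(u)$. By (S7), the row of $z$ is low.

Now suppose there is no such row. Then $u'=\lfloor w\rfloor\ge z^*$, where $w=(a(u),1)$. Take $z$ from Lemma 2(b).

If $a(z)>a(u)$, then (S7), applied to $b=\min\{b(z),1\}$, shows that the row of $z$ is low. This gives $\sigma m(z)\ge\sigma\Gamma\ge m^*>m(u')$, a contradiction. So $a(z)\le a(u)$, and $z\not\le u'$ forces $b(z)>1=e$. Finally, $\ell(z\wedge w)=\ell^\flat(z)$, so Lemma 2(b) gives the stated inequalities. ∎

### S1.3 The exact trade-off

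**Proof of Theorem 2(i).** Fix a median $\nu$ of $P$. For $\alpha<1/2$, every shortest interval contains $\nu$.

Given finitely many values of $\alpha$, form a grid from the endpoints of one shortest interval for each. By Proposition 2, it has a good chain. Let $C_\alpha$ be the last member of the chain with length at most $\rho L_P(\alpha)$. These intervals grow as $\alpha$ decreases, and they satisfy (1) by Proposition 1.

To treat all levels together, regard a family of intervals containing $\nu$ as a point of the compact space $\prod_{0<\alpha<1/2}[0,\rho L_P(\alpha)]^2$. The nesting and length constraints are closed. So are the miscoverage constraints, because $A$ and $B$ are lower semicontinuous. Any finite collection of these constraints can be satisfied, so all of them can be satisfied simultaneously. ∎

**Proof of Theorem 2(ii).** Put $d=q-p$, $r=\beta(p/q)>\rho$ and $s=\beta(d/q)>\sigma$.

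*A periodic orbit.* For $0\le j<q$, define
$$\lambda_j=\sum_{i\ge1}r^{\,1-\lceil(iq-j)/p\rceil},\qquad \mu_j=\sum_{i\ge1}s^{\,1-\lceil(iq-(q-1-j))/d\rceil}.$$
By (2) and the coprimality of $p$ and $q$,
$$1=\lambda_0<\dots<\lambda_{q-1}<2,\qquad 2>\mu_0>\dots>\mu_{q-1}=1.$$
For the upper bounds, the first term of $\lambda_{q-1}$ is $1$, and its other terms sum to $\sum_{i\ge1}r^{1-\lceil(iq+1)/p\rceil}<1$. The same argument applies to $\mu_0$.

Let $j'=j+d$ if $j<p$, and $j'=j-p$ otherwise. Shifting the index of summation gives
$$(\lambda_{j'},\mu_{j'})=\begin{cases}(\lambda_j/r+1,\ \mu_j/s),&j<p,\\(\lambda_j/r,\ \mu_j/s+1),&j\ge p.\end{cases} \tag{S8}$$

*A discrete distribution.* Set $x_j=\lambda_j-1$ and $c=s\bar\alpha<1/4$. Let $P_0$ put mass $c$ at $1$, mass $c(\mu_{j-1}-\mu_j)$ at $-x_j$ for $1\le j<q$, and the remaining mass at $0$. Then
$$P_0(Y<-x_j)=c(\mu_j-1),\qquad P_0(\{0\})=1-c\mu_0>1/2.$$

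Let $\alpha_j=\bar\alpha\mu_j\in[\bar\alpha,2\bar\alpha)$. Consider the interval $[-x_{j'},0]$ if $j<p$, and $[-x_{j'},1]$ if $j\ge p$. By (S8), it has length $\lambda_j/r$ and miscoverage $c\mu_j/s=\alpha_j$. Hence $L_{P_0}(\alpha_j)\le\lambda_j/r$.

We claim that no intervals $C_0,\dots,C_{q-1}$, totally ordered by inclusion, satisfy
$$|C_j|<\lambda_j,\qquad P_0(\mathbb R\setminus C_j)<c\mu_j,\qquad\text{for all } j. \tag{S9}$$
Each such $C_j$ contains $0$, because $c\mu_j<1/2$. There are two possibilities.

- If $1\in C_j$, the length bound gives $-x_j\notin C_j$.
- If $1\notin C_j$, the miscoverage bound gives $j<q-1$ and $-x_{j+1}\in C_j$.

Since $x_0=0$, it follows that $1\notin C_0$ and $1\in C_{q-1}$. Choose $j$ with $1\notin C_j$ and $1\in C_{j+1}$. Then $-x_{j+1}\in C_j\setminus C_{j+1}$, so neither interval contains the other. This proves the claim.

*Smoothing.* Convolve $P_0$ with a smooth density supported on $[-\varepsilon,\varepsilon]$. Mix the result with the uniform distribution on $[-2,2]$, giving the latter weight $\varepsilon$. For small $\varepsilon$, the resulting $P_\varepsilon$ has a smooth positive density on $[-2,2]$, the values $\alpha_j+\varepsilon$ lie in $[\bar\alpha,2\bar\alpha]$, and
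$$L_{P_\varepsilon}(\alpha_j+\varepsilon)\le\lambda_j/r+2\varepsilon.$$

Suppose nested intervals satisfied (1) for $P_\varepsilon$ at these values. Enlarge each by $\varepsilon$ on both sides. The enlarged intervals are nested, and their lengths and $P_0$-miscoverages are at most
$$\rho(\lambda_j/r+2\varepsilon)+2\varepsilon\qquad\text{and}\qquad\sigma(c\mu_j/s+\varepsilon)+\varepsilon.$$
Since $\rho<r$ and $\sigma<s$, they satisfy (S9) when $\varepsilon$ is small, a contradiction. ∎

### S1.4 Finite-sample analysis

**Proof of Theorem 3.** Fix $x$ and $\gamma\in(0,1/2)$. Round a shortest $\hat P_x$-interval at level $1-\gamma/\sigma$ outward to bin edges. This shows that some grid point has $m\le\gamma/\sigma$ and $\ell\le L_{\hat P_x}(\gamma/\sigma)+2\Delta$. By Proposition 1, the chain has a member of mass at least $1-\gamma$ that is at most $\rho$ times as long. Therefore
$$|S_k(x)|\le\rho L_{\hat P_x}(\gamma/\sigma)+2\rho\Delta\qquad\text{whenever } k/T\le1-\gamma. \tag{S10}$$

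Let $\mathcal X_0$ be the set of $x$ with $\sup_y|\hat F(y\mid x)-F(y\mid x)|\le\eta$. For $x\in\mathcal X_0$, the masses that $P_x$ and $\hat P_x$ assign to any interval differ by at most $2\eta$. Since $\mathbb P[X\notin\mathcal X_0]\le\eta$,
$$\big|\mathbb P[E_i\le k]-k/T\big|\le3\eta\qquad\text{for } 0\le k\le T.$$

The Dvoretzky–Kiefer–Wolfowitz inequality [10] states that an empirical distribution function based on $n$ i.i.d. observations deviates from the true one by more than $\zeta$, in supremum norm, with probability at most $2e^{-2n\zeta^2}$. Take $\zeta=\sqrt{(\log n)/n}$.

For $\alpha>\epsilon$, the rank in Algorithm 1 is at most $n$, and its ratio to $n$ lies in $[1-\alpha,\,1-\alpha+2/n]$. Evaluate the empirical distribution function of the scores at $\hat k_\alpha$ and at $\hat k_\alpha-1$. With probability at least $1-2n^{-2}$, this gives
$$\big|\hat k_\alpha/T-(1-\alpha)\big|\le3\eta+\zeta+\frac2n+\frac1T=\epsilon-4\eta\qquad\text{for all }\alpha\in(\epsilon,1/2).$$

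Suppose this event occurs and $X\in\mathcal X_0$. Then
$$P_X(\hat C_\alpha(X))\ge\hat k_\alpha/T-2\eta\ge1-\alpha-\epsilon.$$
For the length, apply (S10) with $\gamma=\alpha-\epsilon+4\eta$. Since $\sigma\le2$, we have $\gamma/\sigma\ge(\alpha-\epsilon)/\sigma+2\eta$. Hence $L_{\hat P_X}(\gamma/\sigma)\le L_{P_X}\big((\alpha-\epsilon)/\sigma\big)$, and (4) follows. ∎
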